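# The Median-PAC Exploration Bound: A Counterexample, and a Short Proof for Large Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Pazis, Parr and How [1] states that the total cost of exploration of Median-PAC is nearly linear in the number $N$ of state-actions. We show that the theorem is false as stated. When ties are broken by a fixed order on actions, there are MDPs on which the algorithm, with the prescribed parameters, incurs cost $\Omega(N^2/\log^{10}N)$ with probability at least $0.9$.

We then give a short proof of the stated bound, for the same algorithm and constants, under an added assumption: the final batch size must be large relative to the number of possible next states. The assumption has two alternative forms, one of which also requires the variance bound to cover the optimal value function. We take rewards to be nonnegative and the failure probability to be at most $1/2$.

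## 1 Introduction

A central goal in PAC exploration is a cost that grows only linearly with the number of state-actions. Median-PAC [1] aims at this goal by storing one batch of samples per state-action and running optimistic value iteration with a median-of-means estimate. Theorem 5.4 of [1] asserts a nearly linear bound whose leading term depends on the variance of the Bellman backup.

Our aim was a simpler proof of that theorem at full strength. **We do not give one, because the theorem does not hold at full strength.** Lemma 9.5 of [1] is a concentration bound for a fixed value function. Lemma 9.6 applies it, through a union bound, to the value functions that occur during a run. Those functions are computed from the very samples being tested, so the union bound is invalid.

This paper makes two contributions.

- Theorem 4.3 shows that the conclusion itself fails when ties are broken by a fixed order.
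- Theorem 4.4 proves the conclusion when the batches are large enough. A single one-step inequality, summed over time, replaces the horizon truncation, dyadic visit counts and interleaved subsequences of Lemmas 9.8, 9.9 and 9.11 of [1].

We use no lemma of [1]. The only probabilistic tools are the inequalities of Markov, Cantelli, Hoeffding and Ville.

## 2 Background, notation, and definitions

Let $(S,A,P,R,\gamma)$ be a finite discounted MDP with rewards $R(s,a,s')\ge0$ and optimal values $V^*,Q^*\le Q_{\max}$. Put $N=|S||A|$, and let $d\le|S|$ be the largest support size of any $P(\cdot\mid s,a)$. For $V:S\to\mathbb R$, let $BV(s,a)$ and $\mathrm{sd}_{s,a}(V)$ be the mean and standard deviation of $R(s,a,s')+\gamma V(s')$ when $s'\sim P(\cdot\mid s,a)$.

A learning algorithm generates $s_1,a_1,r_1,s_2,\dots$. Write $\mathbb E_t$ for expectation given the history up to $s_t$. The value of the algorithm's non-stationary policy at step $t$ is
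$$v_t=\mathbb E_t\sum_{j\ge0}\gamma^jr_{t+j}\in[0,V^*(s_t)].$$
The *total cost of exploration* [2] at accuracy $\epsilon$ is
$$\mathrm{TCE}(\epsilon)=\sum_{t\ge1}\max\{0,\;V^*(s_t)-v_t-\epsilon\}.$$
This is the sum written $\sum_t\epsilon_e(t)$ in [1]. Throughout, $0<\delta\le1/2$.

## 3 Median-PAC

The parameters are a tolerance $\epsilon_a>0$, a number of groups $k_m$, and a final batch size $k=2^ik_m$. Put
$$L=i+1,\qquad \beta_n=\epsilon_a\sqrt{k/n}.$$

Each state-action collects consecutive, disjoint batches of sizes $k_m,2k_m,\dots,k$. A completed batch replaces the previous one. The last batch is complete after $2k-k_m$ plays and is kept forever.

Suppose the current batch of $(s,a)$ has size $n>0$. Split it into $k_m$ consecutive groups of equal size, and let $G_j(V)$ be the average of $r+\gamma V(s')$ over group $j$. With $V(s)=\max_aQ(s,a)$, define
$$\tilde BQ(s,a)=\min\{Q_{\max},\ \beta_n+\operatorname{median}_jG_j(V)\}.$$
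If no batch is complete, set $n=0$ and $\tilde BQ(s,a)=Q_{\max}$.

The algorithm starts from $Q\equiv Q_{\max}$ and repeats two steps.

1. Play an action maximizing $Q(s,\cdot)$, taking the first in a fixed order if there is a tie.
2. If this play completes a batch, iterate $Q\leftarrow\tilde BQ$ until $\|Q-\tilde BQ\|_\infty\le\epsilon_a$.

The iteration stops because the median is 1-Lipschitz in the maximum norm, so $\tilde B$ is a $\gamma$-contraction. Write $Q_t$ and $V_t$ for the functions in use at step $t$.

## 4 Analysis

**Definition 4.1.** Let $\sigma$ be the supremum of $\mathrm{sd}_{s,a}(V)$ over all $(s,a)$ and all $V$ that Median-PAC can produce. Let $\sigma_*=\max_{s,a}\mathrm{sd}_{s,a}(V^*)$. Put
$$\epsilon_u=\max\{0,\ 2\sigma\sqrt{k_m}-\epsilon_a\sqrt k\},\qquad \epsilon=\frac{2\epsilon_u+5\epsilon_a}{1-\gamma},\qquad T_H=\left\lceil\frac1{1-\gamma}\ln\frac{(1-\gamma)Q_{\max}}{\epsilon_a}\right\rceil.$$

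**Claim 4.2** (Theorem 5.4 of [1]). *Suppose that*
$$k_m=\left\lceil\frac{50}9\ln\frac{4(L+1)N^2}{\delta}\right\rceil\tag{1}$$
*and that $\zeta:=2T_H^2\ln(L/\delta)/(k_mN+1)<1$. Then, with probability at least $1-\delta$,*
$$\mathrm{TCE}(\epsilon)<c_0\Big((2k_m+L)Q_{\max}+\big(8+\tfrac8{\sqrt2}\big)\epsilon_ak\Big),\qquad c_0=\frac{(N+1)(1+\log_2T_H)T_H}{1-\sqrt\zeta}.\tag{2}$$
*In particular, if $i$ is the least integer with $2^i\ge4\sigma^2/\epsilon_a^2$, the cost is $\tilde O\big(\big(\frac{\sigma^2}{\epsilon(1-\gamma)^2}+\frac{Q_{\max}}{1-\gamma}\big)N\big)$.*

The algorithm, definitions and claim are restated here from an incomplete copy of the appendix of [1]. Missing details were filled in from its lemmas and from recollection of the main text. The counterexample exceeds (2) by a polynomial factor, so it does not hinge on the constants. The last assertion is printed in [1] with the smaller accuracy $(1-\gamma)\epsilon_a$, which can only increase the cost.

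**Theorem 4.3.** *Fix $\delta$. There are absolute constants $\gamma,Q_{\max},\epsilon_a,i$ and MDPs with arbitrarily large $N$ that satisfy all hypotheses of Claim 4.2, including its final choice of $i$, as well as $\sigma_*\le\sigma$. On these MDPs, Median-PAC with ties broken by a fixed order has*
$$\mathrm{TCE}(\epsilon)=\Omega(N^2/\log^{10}N)$$
*with probability at least $0.9$. The right side of (2) is $O(N\log N)$, so Claim 4.2 is false.*

**Theorem 4.4.** *Assume (1) and at least one of the following:*

*(a) $k\ge10\,d\,k_m\sigma^2/\epsilon_a^2$;*

*(b) $\sigma_*\le\sigma$ and $k\ge400\,dLk_mQ_{\max}/((1-\gamma)\epsilon_a)$.*

*Then, with probability at least $1-\delta$,*
$$\mathrm{TCE}(\epsilon)\le\frac3{1-\gamma}\left(N\big((k_m+L)Q_{\max}+13\epsilon_ak\big)+\frac{Q_{\max}\ln(2/\delta)}{1-\gamma}\right).\tag{3}$$
*If $\epsilon\ge Q_{\max}$, the cost is zero. If $\epsilon<Q_{\max}$ and $\zeta<1$, then (3) implies (2). In case (b), $\sigma$ may be replaced throughout by any number that is at least $\sigma_*$.*

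Case (b) keeps the leading term announced in [1] and enlarges only the term that does not depend on $\epsilon$.

**Corollary 4.5.** *Given $0<\epsilon<Q_{\max}$, take $\epsilon_a=(1-\gamma)\epsilon/5$. Take the least $i\ge0$ with*
$$2^i\ge\max\left\{\frac{4\sigma_*^2}{\epsilon_a^2},\ \frac{400\,d\,(i+1)Q_{\max}}{(1-\gamma)\epsilon_a}\right\},$$
*and take $k_m$ as in (1). Then, with probability at least $1-\delta$,*
$$\mathrm{TCE}(\epsilon)=\tilde O\left(\left(\frac{\sigma_*^2}{\epsilon(1-\gamma)^2}+\frac{d\,Q_{\max}}{(1-\gamma)^2}\right)N\right).$$

*Proof.* Apply case (b) with $\sigma_*$ in place of $\sigma$, so that $\epsilon_u=0$. By minimality, $2^i$ is at most twice the displayed maximum, so $L$ and $k_m$ are logarithmic. Substitute in (3). ∎

Theorems 4.3 and 4.4 are proved in Appendices A and B, which can be read independently.

## 5 Discussion and related work

Dependence between samples and value functions is a known obstacle. Delayed Q-learning [3] avoids it by using fresh samples for each update. It has been overcome for generative models [4] and for time-inhomogeneous episodic MDPs [5], using structure that a single discounted trajectory lacks. Median-PAC appears in later comparisons of PAC bounds [6], and we know of no earlier counterexample or corrected proof.

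The ingredients of Theorem 4.4 have the following sources.

- The median-of-means calculation is classical and follows Lemmas 9.4 and 9.5 of [1]. We add a $\chi^2$ condition so that it covers all value functions at once.
- Proving optimism through $V^*$ and absorbing the remaining error into the recursion is due to Azar, Osband and Munos [7].
- The closest argument is that of He, Zhou and Gu [8], who sum such a recursion to bound regret in discounted MDPs.
- Clipping small errors, and the standard exponential supermartingale in Lemma 7.3, both appear in [6].
- The quantity $\sigma_*$ is essentially the environmental norm of [9], used for regret bounds in [10]. See [11] for recent variance-dependent regret bounds over an infinite horizon.

Theorem 4.3 shows that the lower bound on $k$ cannot be dropped from either case of Theorem 4.4. We do not claim that its dependence on $d$ is optimal. The counterexample does not address randomized tie-breaking, or the sample-accumulating variant used in the experiments of [1].

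## 6 Appendix A: Counterexample

In our MDP a bad action leads to a random state $y$, from which a second action leads to a random state $z$. The rest of the MDP ensures that the few states $z$ reached through two *stored* samples remain unexplored. They make the bad action look optimal, and the agent needs two lucky draws in a row to reach one of them.

### 6.1 The MDP

Given positive integers $k_m$ and $M$, put
$$\gamma=\tfrac1{100},\quad Q_{\max}=\tfrac1{1-\gamma},\quad\epsilon_a=0.6\gamma^22^{-12},\quad k=2^{24}k_m,\quad m=5k^2,\quad Z=200k^3M.$$
Then $\beta_n+\epsilon_a\le\gamma^2$ for every batch size $n$.

An action of *cost* $c\in[0,1]$ has reward $1-c$. The table lists actions in tie-breaking order, as (cost → next state). The indices range over $1\le j\le M$, $1\le h\le m$ and $1\le l\le Z$. By convention $p_{j,0}=g_{j+1}$ and $g_{M+1}=w_{Z+1}=o$. The start state is $o$.

| State | Actions |
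|---|---|
| $o$ | $2k/k_m$ copies of $(1\to x)$; $2m-2k/k_m$ copies of $(1\to g_1)$; $m$ copies of $(1\to w_1)$; $(0\to x)$ |
| $x$ | *gamble* $(0\to$ uniform $y_j)$; *rest* $(0\to x)$ |
| $y_j$ | *mark* $(1\to p_{j,m})$; *go* $(0\to$ uniform $z_l)$; *stop* $(\gamma^2/4\to o)$ |
| $g_j$ | *door* $h$ $(0\to p_{j,h})$ for $h=1,\dots,m$; $2k/k_m$ copies of *divert* $(1\to y_j)$ |
| $p_{j,h}$ | 2 copies of *down* $(\frac12\to p_{j,h-1})$ |
| $z_l$ | *leave* $(0\to w_l)$; *loop* $(1\to z_l)$ |
| $w_l$ | *back* $(1\to z_l)$; $m$ copies of *forward* $(\frac12\to w_{l+1})$ |

Pad each list at the front with self-loops of cost 1 until it has $3m+1$ actions. All states then have the same number of actions, and
$$N=(3m+1)\big(2+(m+2)M+2Z\big)=\Theta(k^5M).$$

Put $J(s,a)=Q_{\max}-Q(s,a)\ge0$ and $J(s)=\min_aJ(s,a)$. The agent plays the first action minimizing $J(s,\cdot)$.

Call a state-action *tried* once it has been played $k_m$ times. An untried state-action has $J=0$. For a tried one, a backup sets $J(s,a)=\max\{0,c-\beta_n+\gamma\mu\}$, where $\mu$ lies between the least and greatest $J(s')$ in its batch. This gives two rules, for any $\theta\ge0$.

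- **(U)** If every $s'$ ever stored for $(s,a)$ has had $J(s')\le\theta$ in all iterates so far, then $J(s,a)\le c+\gamma\theta$.
- **(L)** Suppose that, when an action is being chosen, $(s,a)$ is tried and every $s'$ in its batch has $J(s')\ge\theta$. Then $J(s,a)\ge c+\gamma\theta-\beta_n-\epsilon_a\ge c+\gamma\theta-\gamma^2$.

Call $p_{j,h}$ *spent* after $2k_m$ plays of *down* there. Call $w_l$ *spent* after $mk_m$ plays of *forward* there.

**Lemma 6.1.** *In every execution:*

1. *$J(s)\le0.6$ for all $s$, $J(z_l)\le0.6\gamma$, $J(x)=J(o)=0$, and $J(y_j,\text{stop})\le\gamma^2/4$.*
2. *A tried action of cost 1 is never played again.*
3. *A door or leave action has $J=0$ until its target is spent. Once the action is tried and its target is spent, it has $J\ge0.48\gamma$.*

*Proof.* Every state has an action of cost at most $1/2$, and $1/2+0.6\gamma\le0.6$. Part 1 therefore follows from (U) by induction on backups, using *leave* at $z_l$, *rest* at $x$ and the last action at $o$.

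By (L), a tried action of cost 1 has $J\ge1-\gamma^2>0.6$. This proves part 2.

At $p_{j,h}$ and $w_l$, the actions of cost 1 are tried first. A tried action of cost $1/2$ has $J\ge0.49$, so it is not played while an untried action remains. Such a state therefore has $J=0$ until it is spent, and $J\ge0.49$ afterwards. Part 3 follows from (U) and (L). ∎

The padding actions of a state are used up on the first arrival there, so we ignore them from now on.

### 6.2 The execution

A *round* is an excursion from $o$ back to $o$. Apart from *rest*, every cycle avoiding $o$ contains an action of cost 1. Hence a round ends unless *rest* is played. A round arrives at each $g_j$ at most once, and plays *forward* at each $w_l$ at most once.

The actions at $o$ divide the run into four phases:

1. $2k$ rounds through $x$;
2. $2mk_m-2k$ rounds through $g_1$;
3. $mk_m$ rounds through $w_1$;
4. all remaining rounds, through $x$.

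Call $j$, and with it $y_j$ and $g_j$, *marked* if *gamble* leads to $y_j$ in phase 1. At most $2k$ indices are marked. Call $z_l$ *protected* if *go* leads to it in phase 1 or 2.

Lemma 6.2 describes what the agent knows when the last phase begins.

**Lemma 6.2.** *Phase 4 is always reached. When it begins:*

1. *The final batch of gamble is complete, and only marked states have been stored for it.*
2. *For marked $j$, all divert actions at $g_j$ are tried. The final batch of $(y_j,\text{go})$ is complete, and only protected states have been stored for it.*
3. *No unmarked $y_j$ has been entered, and at most $m$ states are protected.*
4. *Every $w_l$ is spent, every leave is tried, and no loop has been played.*

*Proof.* While no $w_l$ is spent, every *leave* has $J=0$. By (U), so do every *go* and *gamble*. During this time *loop*, *stop* and *rest* are not played. Phase 1 is too short to spend any $w_l$, so it plays *gamble* $2k$ times. This proves part 1.

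Let $j$ be unmarked. Before phase 4, and until the first *divert* at $g_j$, the state $p_{j,h}$ can be reached only through doors $h'\ge h$. No action listed after door $h$ is played until $p_{j,h}$ is spent. So each door is played at least $2k_m$ times before the first *divert*. Phases 1 and 2 have only $2mk_m$ rounds in total, so they never enter $y_j$.

Each $g_j$ diverts at most $2k$ times, so these two phases contain at most $4k^2$ diversions. They therefore contain at most $2k+4k^2<m$ plays of *go*. Hence at most $m$ states are protected, and no $w_l$ is spent before phase 3. Phase 3 enters no $y_j$, which proves part 3.

Let $j$ be marked. The first arrival at $y_j$, in phase 1, plays *mark* and then plays *down* at every $p_{j,h}$. So after $2k_m-1$ plays in phase 2, a door is tried and its target is spent. It is then not played while an untried *divert* remains. Thus $m(2k_m-1)+2k$ arrivals at $g_j$ in phase 2 suffice to complete all $2k$ diversions.

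A round of phase 2 misses $g_j$ only if it is diverted earlier. Since $m\ge4k^2+4k$, the number of arrivals is at least
$$2mk_m-2k-4k^2\ge m(2k_m-1)+2k.$$
So $y_j$ is entered at least $2k$ times. It plays *mark* on the first $k_m$ of these arrivals and *go* on the others. This proves part 2.

Phase 3 spends every $w_l$. On the first arrival at $w_l$, in whichever phase it occurs, the agent alternates *back* and *leave* $k_m$ times before any *forward*. This makes *leave* tried without playing *loop*, and *back* is never played again. Phase 3 has no other route to $z_l$, which proves part 4. ∎

We can now show that the agent keeps gambling for a long time.

**Lemma 6.3.** *With probability at least $0.9$, gamble is played in each of the first $M^2$ rounds of phase 4.*

*Proof.* Until phase 4 enters a protected state, every protected state has an untried *loop* and hence $J=0$. By (U), every marked $y_j$ then has $J=0$, and so does *gamble*. So *gamble* is played in every round up to that time. Stop phase 4 when it enters a protected state or completes $M^2$ rounds. We count its plays of *go*.

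When phase 4 first enters any $z_l$, we have $J(z_l,\text{leave})\ge0.48\gamma$. The agent therefore plays *loop* $k_m$ times, and $J(z_l)\ge0.48\gamma$ from then on.

An unmarked $y_j$ draws all its samples in phase 4. Once its final batch for *go* is complete, (L) gives, at every later arrival,
$$J(y_j,\text{go})\ge0.48\gamma^2-2\epsilon_a>\gamma^2/4\ge J(y_j,\text{stop}).$$
So the unmarked states play *go* at most $2kM$ times in total.

A marked state can now be entered only by *gamble*, which has probability at most $2k/M$ per round of reaching one. So the marked states play *go* at most $2kM$ times in expectation.

Each *go* reaches a protected state with conditional probability at most $m/Z$, and there is no other route to one. The probability of stopping at a protected state is therefore at most $4kMm/Z=0.1$. ∎

**Proof of Theorem 4.3.** We check the hypotheses and then count the cost.

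*The variance and the choice of $i$.* Only *gamble* and *go* have random outcomes. By Lemma 6.1, their backups range over an interval of length at most $0.6\gamma^2$, so $\sigma\le0.3\gamma^2$.

With positive probability, each of the first $Z/2$ rounds of phase 4 reaches a marked $y_j$ and then a new unprotected $z_l$. Half of the $z_l$ then have $J=0$ and half have $J\ge0.48\gamma$, so $\sigma\ge0.24\gamma^2$. Hence
$$2^{23}<4\sigma^2/\epsilon_a^2\le2^{24}.$$
So $i=24$ is the prescribed choice, $\epsilon_u=0$, and $\epsilon=5\epsilon_a/(1-\gamma)<\gamma^3/8$.

The optimal costs $J^*=Q_{\max}-V^*$ satisfy
$$J^*(x)=J^*(o)=0,\qquad J^*(w_l)\in[0.5,0.6],\qquad J^*(z_l)\in[0.5\gamma,0.6\gamma],\qquad J^*(y_j)=\gamma^2/4.$$
Thus $\sigma_*\le0.05\gamma^2\le\sigma$.

*The choice of $M$.* Fix a large $k_m$ and regard the right side of (1) as a function of $M$. It is nondecreasing and unbounded. At $M=12$ it is $O(\log k_m)$, which is less than $k_m$. For $M\ge12$ its increments are at most 1, because $\frac{100}9\ln(1+1/M)<1$. So some $M$ satisfies (1) exactly.

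For this $M$ we have $k=\Theta(\log N)$ and $M=\Theta(N/\log^5N)$. Since $T_H$ and $L$ are constants, $\zeta\to0$ as $k_m\to\infty$, and the right side of (2) is $O(N\log N)$.

*The cost.* Whenever *gamble* is played,
$$V^*(s_t)-v_t\ge V^*(x)-Q^*(x,\text{gamble})=\gamma^3/4.$$
By Lemma 6.3, $\mathrm{TCE}(\epsilon)\ge\gamma^3M^2/8$ with probability at least $0.9$. ∎

## 7 Appendix B: Analysis

Theorem 4.4 rests on three lemmas. The cost is zero when $\epsilon\ge Q_{\max}$, so assume $\epsilon<Q_{\max}$.

For each state-action, draw an i.i.d. sequence of next states in advance, and reveal one term per play. Every group of every batch is then a fixed segment of such a sequence. Consider a group in a batch of size $n$, with empirical distribution $\hat P$ and true distribution $P$. Summing over the support of $P$, put
$$\chi^2=\sum_{s'}\frac{(\hat P(s')-P(s'))^2}{P(s')}.$$
Since $\hat P(s')$ has variance at most $P(s')k_m/n$, we have $\mathbb E\chi^2\le dk_m/n$. Writing $Pf$ for the mean of $f$ under $P$, Cauchy–Schwarz gives
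$$|\hat Pf-Pf|\le\sqrt{\chi^2\operatorname{Var}_Pf}\qquad\text{for all }f\text{ simultaneously}.\tag{4}$$

Call group $j$ *low* if $G_j(V^*)<Q^*(s,a)-2\sigma_*\sqrt{k_m/n}$. Call it *high* if $G_j(V^*)>Q^*(s,a)+3\sigma_*\sqrt{k_m/n}$ or $\chi^2>10dk_m/n$. Neither notion involves a value function computed by the algorithm.

**Lemma 7.1.** *Assume (1). With probability at least $1-\delta/2$, in every batch fewer than half of the groups are low and fewer than half are high.*

*Proof.* Cantelli's inequality bounds the probability of a one-sided deviation of more than $c$ standard deviations by $1/(1+c^2)$. So a group is low with probability at most $1/5$. Together with Markov's inequality, it shows that a group is high with probability at most $1/10+1/10$.

The groups are independent. By Hoeffding's inequality, each of the two assertions fails for a given batch with probability at most $e^{-2(3/10)^2k_m}=e^{-9k_m/50}$. There are $NL$ batches, and $2NLe^{-9k_m/50}\le\delta/2$ by (1). ∎

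The next lemma turns this event into optimism and a bound on the Bellman error. Put
$$u=\frac{\epsilon_u}3,\qquad\eta=\frac{\epsilon_a+u}{1-\gamma}\le\epsilon,\qquad D_t=V_t-V^*+\eta,\qquad\phi(n)=\frac52\beta_n+\frac{\epsilon_ak}{4Ln}.$$

**Lemma 7.2.** *Assume (1), and (a) or (b). On the event of Lemma 7.1, for every $t$ and every $(s,a)$ with current batch size $n>0$,*
$$D_t\ge0\qquad\text{and}\qquad Q_t(s,a)-BV_t(s,a)\le\epsilon_a+\frac32u+\phi(n)+\frac{1-\gamma}{20}PD_t,\tag{5}$$
*where $P=P(\cdot\mid s,a)$.*

*Proof.* In case (a), (4) shows that every group that is not high satisfies
$$|G_j(V_t)-BV_t(s,a)|\le\sigma\sqrt{10dk_m/n}\le\beta_n.\tag{6}$$
In case (b), we have $n\ge k_m\ge9$ by (1), so
$$2\sigma_*\sqrt{k_m/n}\le(\epsilon_a\sqrt k+\epsilon_u)/\sqrt n\le\beta_n+u.\tag{7}$$

*Optimism.* Let $\alpha=\max\{0,\max_{s,a}(Q^*-Q_t)(s,a)\}$, so that $V_t\ge V^*-\alpha$. In every current batch, more than half of the groups satisfy
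$$G_j(V_t)\ge Q^*(s,a)-\gamma\alpha-\beta_n-u.$$
In case (a) this holds for the groups that are not high, by (6). In case (b) it holds for the groups that are not low, by (7).

Since $Q^*\le Q_{\max}$, we get $\tilde BQ_t\ge Q^*-\gamma\alpha-u$ everywhere, including where $n=0$. Hence $\alpha\le\gamma\alpha+u+\epsilon_a$. This gives $\alpha\le\eta$, and so $D_t\ge0$.

*Bellman error.* We have $Q_t(s,a)\le\epsilon_a+\beta_n+\operatorname{median}_jG_j(V_t)$. It therefore suffices to bound $G_j(V_t)$ for the groups that are not high. In case (a), (6) does this.

In case (b), $0\le D_t\le2Q_{\max}$ gives $\operatorname{Var}_PD_t\le2Q_{\max}PD_t$. By (4), (7) and the arithmetic-geometric mean inequality,
$$\begin{aligned}G_j(V_t)-BV_t(s,a)&=G_j(V^*)-Q^*(s,a)+\gamma(\hat PD_t-PD_t)\\&\le\tfrac32(\beta_n+u)+\sqrt{20dk_mQ_{\max}PD_t/n}\\&\le\tfrac32(\beta_n+u)+\frac{1-\gamma}{20}PD_t+\frac{100dk_mQ_{\max}}{(1-\gamma)n}.\end{aligned}$$
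By (b), the last term is at most $\epsilon_ak/(4Ln)$. ∎

The last lemma sums a one-step inequality over the whole run.

**Lemma 7.3.** *Let $0<\lambda\le1$, and let $\xi_t\in[0,Q_{\max}]$ be determined by the history up to $s_t$. Suppose that, almost surely,*
$$\xi_t\le b_t+(1-\lambda)\mathbb E_t\xi_{t+1},\qquad b_t\ge0,\qquad\sum_tb_t\le C$$
*for a constant $C$. Then, with probability at least $1-\delta/2$,*
$$\sum_t\xi_t\le\frac2\lambda\left(C+Q_{\max}+\frac{Q_{\max}\ln(2/\delta)}\lambda\right).$$

*Proof.* Rescale so that $Q_{\max}=1$, and put $\kappa=1-\lambda/2$. For $\xi\in[0,1]$ we have $e^{-\lambda\xi}\le1-\lambda\kappa\xi$. Therefore
$$\exp\Big(\lambda\sum_{t\le T}(\kappa\,\mathbb E_t\xi_{t+1}-\xi_{t+1})\Big)$$
is a nonnegative supermartingale starting at 1. By Ville's inequality, it stays below $2/\delta$ for all $T$ with probability at least $1-\delta/2$.

On that event, $X_T=\sum_{t\le T}\xi_t$ satisfies
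$$\kappa X_T\le C+(1-\lambda)\,\kappa\sum_{t\le T}\mathbb E_t\xi_{t+1}\le C+(1-\lambda)\Big(X_T+1+\frac{\ln(2/\delta)}\lambda\Big).$$
Since $\kappa-(1-\lambda)=\lambda/2$, rearranging and letting $T\to\infty$ proves the lemma. ∎

**Proof of Theorem 4.4.** Put $\lambda=\frac{19}{20}(1-\gamma)$ and $\Delta_t=V_t(s_t)-v_t+\eta$. Let $\xi_t=\max\{0,\Delta_t-\epsilon\}$ if all the inequalities (5) hold at step $t$, and let $\xi_t=0$ otherwise.

Then $\xi_t$ is determined by the history, and it lies in $[0,Q_{\max}]$ because $\eta\le\epsilon$. On the event of Lemma 7.1, optimism gives $\Delta_t\ge V^*(s_t)-v_t$ for all $t$, so $\mathrm{TCE}(\epsilon)\le\sum_t\xi_t$.

*The one-step inequality.* Let $n$ be the current batch size of $(s_t,a_t)$. Call step $t$ *special* if $n=0$ or the step completes a batch. This is known before the transition. Define
$$b_t=\begin{cases}Q_{\max}&\text{if step }t\text{ is special},\\ \phi(n)&\text{if it is not special and }n<k,\\ 0&\text{if }n=k.\end{cases}$$
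We claim that $\xi_t\le b_t+(1-\lambda)\mathbb E_t\xi_{t+1}$. This is immediate if the step is special or (5) fails at step $t$.

Otherwise the batches and $Q_t$ do not change, so (5) also holds at step $t+1$. From $v_t=\mathbb E_t[r_t+\gamma v_{t+1}]$ we obtain
$$\Delta_t=Q_t(s_t,a_t)-BV_t(s_t,a_t)+(1-\gamma)\eta+\gamma\,\mathbb E_t\Delta_{t+1}.$$
Also $PD_t\le\mathbb E_t\Delta_{t+1}$, because $v_{t+1}\le V^*(s_{t+1})$. Hence (5) gives
$$\Delta_t\le2\epsilon_a+\tfrac52u+\phi(n)+(1-\lambda)\mathbb E_t\Delta_{t+1}.$$
Since $2\epsilon_a+\frac52u+\phi(k)\le\frac{19}4\epsilon_a+\frac56\epsilon_u\le\lambda\epsilon$, we conclude that
$$\Delta_t-\epsilon\le b_t+(1-\lambda)\mathbb E_t[\Delta_{t+1}-\epsilon].$$
Taking positive parts proves the claim.

*Summing.* Each state-action accounts for at most $k_m+L-1$ special steps. It is played at most $2n$ times at each batch size $n$ with $0<n<k$. Summing over these sizes,
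$$\sum_n2n\,\phi(n)\le\Big(\frac5{\sqrt2-1}+\frac12\Big)\epsilon_ak\le13\epsilon_ak.$$
So Lemma 7.3 applies with $C=N\big((k_m+L-1)Q_{\max}+13\epsilon_ak\big)$. Since $2(20/19)^2<3$, a union bound with Lemma 7.1 gives (3). Case (b) used no property of $\sigma$ other than $\sigma\ge\sigma_*$.

*Comparison with (2).* From $\epsilon<Q_{\max}$ we get $T_H\ge\ln5/(1-\gamma)$, and in particular $T_H\ge2$. If $\zeta<1$, then $c_0\ge2NT_H>3N/(1-\gamma)$. Using $\delta\le1/2$, we also have
$$\frac{\ln(2/\delta)}{1-\gamma}\le2T_H\ln\frac L\delta<\frac{k_mN+1}{T_H}\le k_mN.$$
As $13<8+8/\sqrt2$, the bound (3) implies (2). ∎

## References

[1] J. Pazis, R. Parr and J. P. How. Improving PAC exploration using the median of means. NIPS, 2016.

[2] J. Pazis and R. Parr. Efficient PAC-optimal exploration in concurrent, continuous state MDPs with delayed updates. AAAI, 2016.

[3] A. Strehl, L. Li, E. Wiewiora, J. Langford and M. Littman. PAC model-free reinforcement learning. ICML, 2006.

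[4] A. Agarwal, S. Kakade and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT, 2020.

[5] Z. Zhang, Y. Chen, J. D. Lee and S. S. Du. Settling the sample complexity of online reinforcement learning. arXiv:2307.13586.

[6] Z. Zhang, Y. Zhou and X. Ji. Model-free reinforcement learning: from clipped pseudo-regret to sample complexity. arXiv:2006.03864.

[7] M. G. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.

[8] J. He, D. Zhou and Q. Gu. Nearly minimax optimal reinforcement learning for discounted MDPs. NeurIPS, 2021. arXiv:2010.00587.

[9] O.-A. Maillard, T. Mann and S. Mannor. "How hard is my MDP?" The distribution-norm to the rescue. NIPS, 2014.

[10] A. Zanette and E. Brunskill. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. arXiv:1901.00210.

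[11] G. Zamir, M. Zurek and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.
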